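# On the Optimality of Privacy-Flexible Data Sharing for Gradient Coding with High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In privacy-flexible federated learning, clients disclose a fraction $c$ of their raw examples so that others can stand in for stragglers. We ask whether synthetic, mixed, noisy or coded data can do better when leakage is measured by how well the examples can be reconstructed. We consider uniform features on a high-dimensional sphere, models with a dense first layer, and offline protocols that are fully visible to an unbounded attacker. For polynomial local dataset sizes, apart from very small and boundary sizes, we determine the asymptotically optimal variance of an unbiased gradient code at every average leakage level $c$. The low-degree part of the variance can be removed without leakage. Of the rest, exactly a fraction $c$ can be removed, and raw sharing is optimal. If every example must instead leak at most $c$, the removable fraction in degree $r$ is at most $c^{r-1}$, with equality when $1/c$ is an integer. We also give a polynomial-time attack that proves a bound of the same form for deterministic datasets with a well-conditioned kernel matrix and networks with a Gaussian first layer. Finally, for polynomial classifiers of degree at least three and many small clients, no fully visible protocol with leakage $c$ has asymptotically smaller minimax risk than training on the disclosed fraction alone.

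## I. Introduction

Federated learning (FL) allows many clients to train one model without pooling their data [1]. Two obstacles are that clients hold different mixtures of labels and that some of them fail to respond. Gradient coding handles such stragglers by storing each example on several machines [2], [3], which conflicts with keeping the data local.

Makkonen, Niemelä, Hollanti and Kas Hanna [4] addressed this conflict with a *privacy-flexible* model. A proportion $c$ of each client's data is declared non-private, shared offline and used for approximate gradient coding. They showed that this reduces label heterogeneity and, under an alignment assumption, the variance of the gradient estimate. Other data-driven methods try to avoid disclosing any raw example. They share averages of examples [5], synthetic data with matching gradients [6], or coded data for linear regression [7]. This raises a basic question: is it necessary to give up raw examples, or can a surrogate provide the same utility while revealing less?

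The literature on reconstruction gives partial answers. Accurate answers to many queries reveal a binary database [8]. In dimension $D$, a batch of $\tilde O(D^{1/4})$ examples can be recovered from the exact gradient of a wide network [9]. For $K=O(D)$ examples and many more than $KD$ random features, any $K$ points whose features span the true features lie near true examples [10]. The last two results start from exact information, whereas a useful surrogate may predict only a small fraction of the gradient's variance. Memorization bounds [11] concern mutual information, which can be large even when no example is recoverable. Differential privacy protects against reconstruction [12], [13], and optimal rates with public data are known under that constraint [14]. Those lower bounds do not apply to mechanisms that are only required to prevent reconstruction.

In this work, we optimize over all protocols whose messages are visible to the attacker, in the limit of high dimension. For spherical features and any model with a dense first layer, we find the exact trade-off between reconstruction and straggler variance (Theorems 1 and 2). An optimal scheme publishes low-order moments and a fraction $c$ of the raw data. Conversely, unless the high-degree part of the gradient is negligible for some class, *every* optimal scheme reveals a fraction $c$ of the examples almost exactly. Thus the split into private and non-private data, which [4] takes as a modeling assumption, is forced by optimality. We then replace the distributional assumption by a deterministic spectral condition and give a polynomial-time attack for Gaussian first layers (Theorem 3). Lastly, we find the exact trade-off between reconstruction and test risk for polynomial classifiers learned by many small clients (Theorem 4).

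## II. Preliminaries

### A. Notation

Let $[n]=\{1,\dots,n\}$. Norms are Euclidean, Frobenius or $L^2$ norms, and $\|\cdot\|_{\rm op}$ is the operator norm. Limits are taken as $D\to\infty$, and $a\ll b$ means $a=o(b)$.

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^D$. Let $\phi_r(z)\in\mathbb R^{n_r}$ list an orthonormal basis of the spherical harmonics of degree $r$, where $n_r\sim D^r/r!$. Write $\Pi_r$ for the projection onto these harmonics and $\psi_r=\phi_r/\sqrt{n_r}$. We use three standard facts [15].

- *Addition formula.* $\langle\psi_r(z),\psi_r(z')\rangle=Q_r(\langle z,z'\rangle)$ for a polynomial $Q_r$ with $Q_r(1)=1$.
- *Funk–Hecke formula.* The average of a degree-$r$ harmonic $f$ over $\{z:\langle z,u\rangle=t\}$ is $Q_r(t)f(u)$.
- *Laplace formula.* $Q_r(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega)^r$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. Moreover, $Q_r'$ equals the polynomial $Q_{r-1}$ of dimension $D+2$ times $r(r+D-2)/(D-1)\le r^2$.

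Comparison with Gaussian moments gives, for every unit vector $u$,
$$\int e^{D\langle z,u\rangle^2/4}\,d\sigma(z)\le\sqrt2. \tag{1}$$

### B. System Model

There are $N$ clients with $K$ examples $(z_j,y_j)$ each, and $M=NK$. The number of classes $L\ge2$ is fixed, and each class has $M/L$ examples. The labels are fixed, known and distributed arbitrarily among the clients. Unless stated otherwise, the $z_j$ are independent with law $\sigma$. The loss has the form
$$\mathcal L(z,y,\beta)=F(Wz,y,\vartheta),\qquad \beta=(W,\vartheta). \tag{2}$$
This includes multinomial logistic regression and all networks with a dense first layer. Since $F$ may depend arbitrarily on $y$, an input may consist of a class prototype concatenated with the individual part $z$.

Fix a model $\beta$, which, like $F$, may depend on $D$. Assume that $g_y(z)=\nabla_\beta\mathcal L(z,y,\beta)$ is square integrable, and put
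$$a_{r,y}=\|\Pi_rg_y\|^2,\qquad a_r=\frac1L\sum_ya_{r,y}.$$
We normalize the within-class variance so that $\sum_{r\ge1}a_r=1$. For orthogonal $U$, the gradient at $\beta_U=(WU,\vartheta)$ equals $g_y(Uz)$ up to an isometry. Hence the $a_{r,y}$ are the same at all $\beta_U$.

**Protocols.** An *open protocol* consists of finitely many messages of arbitrary length. Each message is computed from the earlier ones and from the sender's state, which consists of its data and independent private randomness. The transcript $\mathsf Y$ contains all messages and all public and server randomness. The clients' states are conditionally independent given $\mathsf Y$, because conditioning on each new message changes only the law of its sender's state.

**Gradient codes.** After an open offline protocol, each client straggles independently with fixed probability $p\in(0,1)$. The estimate $\hat g$ of the full gradient $g=\sum_j\nabla\mathcal L(z_j,y_j,\cdot)$ may be any function of the model, $\mathsf Y$, the set of responders and their entire states. We require $\mathbb E[\hat g\mid\text{data},\mathsf Y]=g$, as holds for the code of [4]. Since the model is unknown offline, we require a guarantee at every rotation of it, and define
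$$V=\frac1M\sup_U\mathbb E\|\hat g(\beta_U)-g(\beta_U)\|^2 .$$

**Leakage.** An *attack* is a randomized map from $\mathsf Y$ to one list $\Lambda_i$ of $D^{O(1)}$ unit vectors per client. The leakage of example $j$ of client $i$ is
$$\lambda_j=\max_{u\in\Lambda_i}\langle u,z_j\rangle^2 .$$
Without the transcript, (1) gives $\mathbb E\lambda_j=O(\log D/D)$. We consider two privacy budgets with parameter $c\in[0,1]$.

1. *Average budget.* For every attack and every class $y$, $\frac LM\sum_{j:y_j=y}\mathbb E\lambda_j\le c+o(1)$.
2. *Uniform budget.* For every attack, $\frac1M\sum_j\mathbb E(\lambda_j-c)_+=o(1)$.

The first budget allows examples to be treated differently, and the scheme of [4] meets it. The second treats all examples as equally private.

## III. Proposed Scheme

The scheme depends on a fixed degree $\ell$, determined by the local dataset size:
$$\ell=2\ \text{ and }\ \log D\ll K\ll D^2,\qquad\text{or}\qquad \ell\ge3\ \text{ and }\ D^{\ell-1}\ll K\ll D^\ell. \tag{3}$$
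Its offline phase does not depend on the loss or the model.

### A. Grouped Data Sharing

Each client draws independent radii $\zeta_j\ge0$ with $D\zeta_j^2\sim\chi^2_D$, so that $x_j=\zeta_jz_j\sim\mathcal N(0,I/D)$. It partitions its examples of each class into groups and publishes the sum of the $x_j$ in each group. There are two groupings.

- *Flexible.* A fraction $c$ of the examples, rounded down, are singletons. The others form one group.
- *Uniform*, for $c=1/s$ with $s$ an integer. All groups have size $s$, except for at most one smaller group per class. This is the averaging used in FedMix [5].

The client also publishes moments for each class $y$. If $\ell=2$, it publishes $\sum_{y_j=y}x_jx_j^\top$. If $\ell\ge3$, it publishes $\sum_{y_j=y}(\phi_1,\dots,\phi_\ell)(z_j)$ plus $\mathcal N(0,\delta_DK\,I)$ noise. Here $\delta_D\to0$ slowly enough that $D^\ell\log(1/\delta_D)\ll KD$.

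### B. Approximate Gradient Coding

The server forms a predictor $h_i$ of the gradient sum $G_i$ of client $i$. The degree-zero part is known from the labels. Degrees $1,\dots,\ell$ are read off the published sums and moments. For higher degrees, the contribution of each group is replaced by its conditional expectation given the direction of the group's sum. If $\mathsf I_i$ indicates that client $i$ responds, the server uses the unbiased estimate
$$\hat g=\sum_i\Big(h_i+\frac{\mathsf I_i}{1-p}(G_i-h_i)\Big). \tag{4}$$
The following theorem is proved in Appendix A.

**Theorem 1.** *Assume (3). The flexible grouping meets the average budget $c$ and has $V\le V_{\rm avg}(c)+o(1)$. For $c=1/s$, the uniform grouping meets the uniform budget $c$ and has $V\le V_{\rm unif}(c)+o(1)$. Here*
$$V_{\rm avg}(c)=\frac p{1-p}(1-c)\sum_{r>\ell}a_r,\qquad V_{\rm unif}(c)=\frac p{1-p}\sum_{r>\ell}(1-c^{r-1})\,a_r .$$

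Neither expression depends on how the labels are distributed among the clients. For linear regression the gradient is quadratic in $z$, so both vanish. For logistic regression it is generally not a polynomial.

## IV. Optimality Results

### A. Variance of the Gradient Estimate

The next theorem, proved in Appendix B, matches Theorem 1.

**Theorem 2.** *Let $\ell\ge2$ and $K\ll D^\ell$. The following hold for every open offline protocol and every unbiased gradient code.*

1. *Under the average budget $c$, $V\ge V_{\rm avg}(c)-o(1)$.*
2. *Under the uniform budget $c$, $V\ge V_{\rm unif}(c)-o(1)$.*
3. *Suppose that the average budget $c$ is met, that $V\le V_{\rm avg}(c)+o(1)$, and that $\min_y\sum_{r>\ell}a_{r,y}$ stays bounded away from zero. Then, for every $\varepsilon>0$ and large $D$, some attack achieves $\lambda_j\ge1-\varepsilon$ on an expected fraction at least $c-\varepsilon$ of the examples.*

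Thus, above degree $\ell$, no way of generating synthetic or coded data improves on raw sharing. The comparison of the two budgets measures the value of privacy flexibility. For $\ell=2$ and $c=0.1$, the flexible scheme removes $10\%$ of the variance in degrees three and above. A scheme that protects all examples equally removes at most $1\%$.

### B. An Efficient Attack on Deterministic Data

The attack behind Theorem 2 knows the protocol and samples from a posterior. We now give an attack that needs only the gradient predictor, such as the gradient of a synthetic dataset.

Fix $F$ and $\vartheta$ in (2), independently of $D$. Let $W$ have independent $\mathcal N(0,1)$ entries, and assume that the gradient is square integrable in $W$. As shown in Appendix C, there are coefficients $\alpha_{r,y}\ge0$ such that, for unit vectors $z,z'$,
$$\mathbb E_W\langle\nabla\mathcal L(z,y,\beta),\nabla\mathcal L(z',y,\beta)\rangle=\sum_r\alpha_{r,y}\langle z,z'\rangle^r .$$

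**Theorem 3.** *Fix integers $k\ge1$ and $R\ge3k$, and $\varepsilon>0$. There is a randomized algorithm, using $D^{O(1)}$ arithmetic operations, that maps the Hermite coefficients of order at most $R$ of a square-integrable function $h(W)$ to a list of unit vectors with the following property. Let $z_1,\dots,z_K$ be any unit vectors for which the matrix $(\langle z_j,z_l\rangle^k)_{j,l}$ has all eigenvalues in $[1-\gamma,1+\gamma]$, where $\gamma\le1/2$. For any labels, any $h$ and large $D$, with probability at least $1-e^{-D/2}$,*
$$\mathbb E_W\Big\|\sum_j\nabla\mathcal L(z_j,y_j,\beta)-h(W)\Big\|^2\ \ge\ \sum_j\sum_{r=3k}^R\alpha_{r,y_j}\big(1-\lambda_j^{\,r-k}-2\gamma\big)-\varepsilon K .$$

The predictor $h$ may depend on the data in any way. For $K\ll D$ uniform examples, the hypothesis holds with high probability for $k=1$ and $\gamma=o(1)$. The efficient attack then attains the exponent $r-1$ of Theorem 2. The degree of the running time depends on $\varepsilon$ and the other fixed parameters, and we do not claim that the attack is practical.

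### C. Model Accuracy

We now take test risk as the utility. The open protocol covers the whole training process, with any number of rounds and any data-independent straggling. Its entire transcript counts toward the leakage.

Let $\mathcal P_r$ consist of all tuples $\eta=(\eta_y)_{y\in[L]}$ of nonnegative polynomials of degree at most $r$ on the sphere with $\sum_y\eta_y=1$ and $\int\eta_y\,d\sigma=1/L$. Features are independent, and those of class $y$ have density $L\eta_y$. Under balanced test labels, $\eta_y(z)$ is the probability of class $y$ given $z$. The excess Brier risk of an estimate $\hat\eta(\mathsf Y)$ is therefore $\sum_y\mathbb E\|\hat\eta_y-\eta_y\|^2$. A budget must hold for every sequence of $\eta\in\mathcal P_r$, against attacks that know $\eta$. The following theorem is proved in Appendix D.

**Theorem 4.** *Fix $r\ge3$ and $c\in(0,1]$, and let $K\ll D^{r-1}$ and $M\gg D^{r+1}$. Among open protocols with average budget $c$, the minimax excess risk over $\mathcal P_r$ is*
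$$(1+o(1))\Big(1-\frac1L\Big)\frac{D^r}{r!\,cM}.$$
*It is attained by publishing each example with probability $c$ and discarding the others. Under the uniform budget $c$, the same expression with $c^{r-1}$ in place of $c$ is a lower bound.*

The case $c=1$ is centralized learning. In this regime, the effective sample size of the best open protocol is therefore $cM$, the number of examples that it could have disclosed outright.

## V. Conclusion

For high-dimensional spherical data and open protocols, disclosing a fraction of the raw examples is the optimal way to convey the high-degree part of a gradient or a classifier. Spreading the same leakage evenly is strictly worse for $0<c<1$.

Our leakage measure concerns the reconstruction of features, and does not protect labels or membership. Secret channels and secure aggregation lie outside the open model. The variance bound covers the reuse of earlier gradients only if they are counted in the transcript. The boundary sizes $K\asymp D^\ell$ remain open, as does the exact uniform trade-off for accuracy and, when $1/c$ is not an integer, for variance.

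## Appendix A: Proof of Theorem 1

**Leakage.** Fix a client with list $\Lambda$. The other clients' messages are independent of its data, so we treat them as randomness of the attack. For $j$ in a group $\mathcal A$, let $\xi_j=x_j-\bar x_{\mathcal A}$, where $\bar x_{\mathcal A}$ is the group mean. These contrasts are Gaussian and independent of the group sums. We claim that
$$\sum_j\mathbb E\max_{u\in\Lambda}\langle\xi_j,u\rangle^2=o(K). \tag{5}$$

Let $\ell=2$ and fix a class. Let $\Xi$ have the contrasts of that class as rows. Let $P$, of rank $q$, project onto the vectors that sum to zero on each group. We may assume $q\ge1$. Applying a Haar orthogonal transformation of the range of $P$ to the columns of $\Xi$ preserves the law of the data and leaves the message unchanged. After such an independent transformation, $\langle\xi_j,u\rangle$ is distributed as $\|Pe_j\|\,\|\Xi u\|$ times a coordinate of a uniform unit vector in $\mathbb R^q$. By (1) in dimension $q$ and $\sum_j\|Pe_j\|^2=q$, the class contributes to (5) at most
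$$4\log(\sqrt2|\Lambda|)\,\mathbb E\|\Xi\|_{\rm op}^2=O\big((1+K/D)\log D\big)=o(K).$$

Let $\ell\ge3$, let $\Xi$ contain all contrasts, and put $n=n_1+\dots+n_\ell$. Each noiseless moment vector has total variance at most $Kn$. Since the sums are independent of $\Xi$, the Gaussian maximum-entropy bound gives
$$I(\Xi;\Lambda)\le\tfrac12Ln\log(1+1/\delta_D)=o(KD).$$
For fixed unit vectors $u_j$, the Gaussian vector $(\langle\xi_j,u_j\rangle)_j$ has covariance at most $I/D$. Hence $\mathbb E\exp(\frac D4\sum_j\langle\xi_j,u_j\rangle^2)\le2^{K/2}$. Sum over the $|\Lambda|^K$ choices of the $u_j$ and apply the Donsker–Varadhan inequality. This bounds the left side of (5) by $\frac4D\big(I(\Xi;\Lambda)+K\log(\sqrt2|\Lambda|)\big)=o(K)$.

Now $z_j=\bar x_{\mathcal A}+\xi_j+(1-\zeta_j)z_j$, and $\|\bar x_{\mathcal A}\|$ is distributed as $\zeta_j/\sqrt{|\mathcal A|}$. Since $\mathbb E(\zeta_j-1)^2=O(1/D)$, (5) gives $\sum_j\mathbb E(\lambda_j-1/|\mathcal A_j|)_+=o(K)$, where $\mathcal A_j$ is the group of $j$. Both budget claims follow because $K\to\infty$.

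**Variance.** The variance of (4) is $\frac p{1-p}\sum_i\mathbb E\|G_i-h_i\|^2$.

For $\ell=2$ and $r\in\{1,2\}$, extend $\Pi_rg_y$ to a homogeneous polynomial. The message determines $\sum_j\zeta_j^r\,\Pi_rg_{y_j}(z_j)$, which estimates the degree-$r$ part of $G_i$ with mean squared error $O(K/D)$. For $\ell\ge3$, the noisy moments give degrees $1,\dots,\ell$ with mean squared error at most $L\delta_DK$. Both errors are $o(K)$.

Consider a group of size $s$ and class $y$ whose sum has direction $u$. The vector $u$ is uniform and independent of $\langle z_j,u\rangle$. By Funk–Hecke,
$$\mathbb E[\Pi_rg_y(z_j)\mid u]=\kappa_{r,s}\,\Pi_rg_y(u),\qquad\kappa_{r,s}=\mathbb E\,Q_r(\langle z_j,u\rangle).$$
The high-degree residual of the group therefore has variance $s\sum_{r>\ell}a_{r,y}(1-s\kappa_{r,s}^2)$. Residuals of different groups are centered and independent.

Since $\kappa_{r,1}=1$, the flexible grouping gives $V_{\rm avg}(c)+o(1)$ as an upper bound. For fixed $s\ge2$, we have $\langle z_j,u\rangle\to s^{-1/2}$ in probability. The Laplace formula then gives $s\kappa_{r,s}^2\to s^{1-r}$ for each $r$. Use this for $r\le R$, use $\kappa_{r,s}^2\ge0$ for $r>R$, and let $R\to\infty$. This gives $V_{\rm unif}(1/s)+o(1)$. All bounds are the same at every $\beta_U$. ∎

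## Appendix B: Proof of Theorem 2

The main step bounds how well any random variable can predict a high-degree moment of one client's data.

**Proposition 1.** *Fix $\ell\ge2$, $R\ge2\ell$ and $\varepsilon>0$, and let $K\ll D^\ell$. There is a constant $C_0$ such that the following holds for all large $D$. Let $z_1,\dots,z_K$ be independent, with densities $\rho_j$ relative to $\sigma$ satisfying $1/\Gamma\le\rho_j\le2$, where $\Gamma\in[1,2]$. For every random variable $\mathsf Y$ there is a list of at most $D^{C_0}$ unit vectors, generated from $\mathsf Y$, such that*
$$\mathbb E\Big\|\mathbb E\Big[\sum_j\frac{b_j\otimes\psi_r(z_j)}{\rho_j(z_j)}\,\Big|\,\mathsf Y\Big]\Big\|^2\le\Gamma^2\sum_j\|b_j\|^2\,\mathbb E\lambda_j^{\bar r-1}+\varepsilon K,\qquad\bar r=\min(r,R),$$
*for all $r>\ell$ and all fixed Hilbert space vectors $b_j$ of norm at most one.*

In this appendix, $C$ and $B$ depend only on $\ell$ and $R$. Put $m(t)=\max(|t|,D^{-1/2})$. We first show that small correlations contribute little.

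**Lemma 1.** *Fix $\tau\in(0,1/2]$. Let $f$ be Lipschitz and vanish for $|t|\ge2\tau$, with $|f|\le Bm^{\ell+1}$ and $|f'|\le Bm^\ell$. Let $\bar f=\int f(\langle z,u\rangle)\,d\sigma(z)$, which is the same for all unit $u$. For fixed $w_j\in[-1,1]$, the process $X(u)=\sum_jw_jf(\langle z_j,u\rangle)/\rho_j(z_j)$ satisfies*
$$\mathbb E\sup_{\|u\|=1}|X(u)|\le K|\bar f|+C\tau+o(1).$$

*Proof.* At each $u$, the mean of $X(u)$ is $\bar f\sum_jw_j$ and its variance is $O(KD^{-\ell-1})=o(1)$. For $u\ne u'$, write
$$\frac{X(u)-X(u')}{\|u-u'\|}=\sum_j\xi_j,$$
where the $\xi_j$ are independent and centered. Let $m_j$ be the largest value of $m(\langle z_j,v\rangle)$ over $v\in\{u,u',(u-u')/\|u-u'\|\}$. Since $\ell\ge2$,
$$|\xi_j|\le2Bm_j\min(m_j,2\tau)^\ell\le\min\big(2Bm_j^{\ell+1},\,4B\tau m_j^2\big).$$
Set $\nu=D/(32B\tau)$, so that $\nu|\xi_j|\le Dm_j^2/8$. By (1) and Cauchy–Schwarz,
$$\mathbb Ee^{\pm\nu\xi_j}\le1+\nu^2\,\mathbb E[\xi_j^2e^{\nu|\xi_j|}]\le1+C\nu^2D^{-\ell-1}.$$
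As $K\ll D^\ell$, we obtain $\mathbb E\exp(\pm\nu\sum_j\xi_j)\le e^D$ for large $D$.

Chain from a fixed point through $2^{-q}$-nets of size at most $(3\cdot2^q)^D$, for $q\ge0$. At level $q$ there are at most $e^{C(q+1)D}$ links, each of length at most $3\cdot2^{-q}$. Their largest increment has expectation at most $C2^{-q}(q+1)D/\nu$. The sum over $q$ is at most $C\tau$. ∎

*Proof of Proposition 1.* Given $\mathsf Y$, draw independent samples $Z',Z^1,\dots,Z^J$ from the posterior of $Z=(z_j)$. Together with $Z$, they are exchangeable. With $O_{jl}=\langle z_j,z'_l\rangle$, the quantity to be bounded equals
$$\mathbb E\sum_{j,l}\frac{\langle b_j,b_l\rangle\,Q_r(O_{jl})}{\rho_j(z_j)\rho_l(z'_l)}. \tag{6}$$
The Laplace formula and Minkowski's inequality give
$$|Q_r(t)|\le(|t|+CD^{-1/2})^{\bar r}. \tag{7}$$
Likewise, $|Q_r'|\le Cm^{r-1}$ for $r\le R$. Let $\chi$ equal one on $[-\tau,\tau]$, vanish outside $[-2\tau,2\tau]$, and be linear in between. We split $Q_r=Q_r\chi+Q_r(1-\chi)$.

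*Step 1: small overlaps.* For each $l$, bound the sum over $j$ by its supremum over $z'_l$. For $r\le R$, apply Lemma 1 with $f=Q_r\chi$ and $w_j=\langle b_j,b_l\rangle$. Since $Q_r$ has mean zero, (1) gives $|\bar f|\le\sqrt2e^{-D\tau^2/4}$. For $r>R$, take absolute values and use $f=(|t|+CD^{-1/2})^R\chi$ with $w_j=1$. Then $\bar f=O(D^{-R/2})=O(D^{-\ell})$. In both cases, $Q_r\chi$ contributes at most $(C\tau+o(1))K$ to (6).

*Step 2: large overlaps are sparse.* Consider the event that all inner products between distinct points of $Z$, and between distinct points of $Z'$, are at most $D^{-1/4}$ in absolute value. By (1), its complement has probability $O(K^2e^{-\sqrt D/4})$ and contributes $o(1)$. Let $E=\{(j,l):|O_{jl}|\ge\tau\}$ on this event, and let $E=\emptyset$ otherwise.

Put $\Delta=\lceil2/\tau^2\rceil$. On the event, any set $S$ of at most $\Delta$ indices satisfies
$$\sum_{l\in S}\langle v,z'_l\rangle^2\le(1+\Delta D^{-1/4})\|v\|^2\quad\text{for all }v, \tag{8}$$
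by Gershgorin's theorem. The same holds for $Z$. Hence every row and column of $E$ has fewer than $\Delta$ entries. By (7), $Q_r(1-\chi)$ contributes at most $\Gamma^2\Sigma+o(K)$, where
$$\Sigma=\mathbb E\sum_{(j,l)\in E}\|b_j\|\,\|b_l\|\,|O_{jl}|^{\bar r}.$$

*Step 3: the attacker can account for the large overlaps.* We use an energy increment, as in proofs of regularity lemmas. Let $\mu_t(z)$ be the largest squared length of the projection of $z$ onto a subspace $\operatorname{span}(z^1_{j_1},\dots,z^t_{j_t})$, with $\mu_0=0$. The numbers $e_t=\frac1K\sum_j\mathbb E\mu_t(z_j)$ are nondecreasing and lie in $[0,1]$. Choose $t<J$ with $e_{t+1}-e_t\le1/J$.

Write $\mu_j=\mu_t(z_j)$ and $\mu'_l=\mu_t(z'_l)$. Let $p_j$ be a longest such projection of $z_j$, so that $\|p_j\|^2=\mu_j$. Put $\epsilon_j=\max_l|\langle z_j-p_j,z'_l\rangle|$. Using $Z'$ as sample number $t+1$ raises $\mu_j$ by at least $\epsilon_j^2$. By exchangeability, $\sum_j\mathbb E\epsilon_j^2\le K/J$.

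The vector $p_j$ lies in one of the subspaces that define $\mu'_l$. Therefore
$$|O_{jl}|\le|\langle p_j,z'_l\rangle|+\epsilon_j\le\sqrt{\mu_j\mu'_l}+\epsilon_j. \tag{9}$$
Also $O_{jl}^2\le\langle p_j,z'_l\rangle^2+2\epsilon_j$, so (8) gives
$$\sum_{l:(j,l)\in E}O_{jl}^2\le\mu_j+2\Delta\epsilon_j+o(1). \tag{10}$$
By (9) and the inequality of arithmetic and geometric means,
$$\|b_j\|\|b_l\||O_{jl}|^{\bar r}\le\tfrac12O_{jl}^2\big(\|b_j\|^2\mu_j^{\bar r-2}+\|b_l\|^2(\mu'_l)^{\bar r-2}\big)+R\epsilon_j .$$
Sum over $E$ and take expectations. The two terms in parentheses contribute equally, by exchanging $Z$ and $Z'$. With (10), we obtain
$$\Sigma\le\sum_j\|b_j\|^2\,\mathbb E\mu_j^{\bar r-1}+(R+2)\Delta K/\sqrt J+o(K).$$

Let the list consist of $\delta$-nets of the unit spheres of the $K^J$ subspaces $\operatorname{span}(z^1_{j_1},\dots,z^J_{j_J})$. It has at most $(3K/\delta)^J$ elements, and $\lambda_j\ge\mu_j-2\delta$. Choose $\tau$ small, then $J$ large, and then $\delta$ small. ∎

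**Reduction to prediction.** This step follows the Godambe–Joshi argument [16]. Fix the model, assume that the variance is finite, and put
$$H_i=G_i-\mathbb E[G_i\mid\mathsf Y],\qquad H=\sum_i\Big(\frac{\mathsf I_i}{1-p}-1\Big)H_i .$$
Then $\mathbb E\|H\|^2=\frac p{1-p}\sum_i\mathbb E\|H_i\|^2$. Unbiasedness gives $\mathbb E\langle\hat g-g,H_i\rangle=0$. Given $\mathsf Y$ and $\mathsf I_i=0$, the vector $\hat g-g+H_i$ is independent of client $i$'s state. Thus $\mathbb E[\langle\hat g-g,H_i\rangle\mid\mathsf I_i=0]=-\mathbb E\|H_i\|^2$. Since
$$\frac{\mathsf I_i}{1-p}-1=\frac p{1-p}\Big(1-\frac{1-\mathsf I_i}p\Big),$$
we get $\mathbb E\langle\hat g-g,H\rangle=\mathbb E\|H\|^2$. By Cauchy–Schwarz,
$$\mathbb E\|\hat g-g\|^2\ge\frac p{1-p}\sum_i\mathbb E\|H_i\|^2. \tag{11}$$

**Averaging over rotations.** For Haar-distributed $U$, Funk–Hecke gives
$$\mathbb E_U\langle g_y(Uz),g_{y'}(Uz')\rangle=\sum_r\langle\Pi_rg_y,\Pi_rg_{y'}\rangle\,Q_r(\langle z,z'\rangle).$$
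Express the squared conditional mean through a posterior sample, as in (6). With $j$ ranging over the examples of client $i$, this yields
$$\mathbb E_U\mathbb E\|H_i(\beta_U)\|^2=\sum_{r\ge1}\Big(\sum_ja_{r,y_j}-\mathbb E\Big\|\mathbb E\Big[\sum_j\Pi_rg_{y_j}\otimes\psi_r(z_j)\,\Big|\,\mathsf Y\Big]\Big\|^2\Big).$$
Every term is nonnegative by Jensen's inequality. For $r>\ell$ with $a_r>0$, apply Proposition 1 with $\rho_j=1$ and $b_j=\Pi_rg_{y_j}/\sqrt{La_r}$. Together with (11), this gives an attack for which
$$\frac{1-p}p\,V\ge\frac1M\sum_j\sum_{r>\ell}a_{r,y_j}\big(1-\mathbb E\lambda_j^{\bar r-1}\big)-L\varepsilon. \tag{12}$$

Part 1 follows from $\lambda^{\bar r-1}\le\lambda$. Part 2 is trivial for $c=1$. For $c<1$, it follows from $\lambda^{\bar r-1}\le c^{r-1}+c^{R-1}+R(\lambda-c)_+$, since $R$ and $\varepsilon$ are arbitrary.

For part 3, apply (12) with error $\varepsilon'$, and use $\lambda^{\bar r-1}\le\lambda^2$. In each class, the average of $\mathbb E\lambda_j^2$ is at most $c+o(1)$ by the budget. Optimality and the assumption on the $a_{r,y}$ then force it to be at least $c-O(\varepsilon')$. Hence the average of $\mathbb E\lambda_j(1-\lambda_j)$ is $O(\varepsilon')$. We conclude from $\mathbf 1\{\lambda\ge1-\varepsilon\}\ge\lambda-\lambda(1-\lambda)/\varepsilon$, taking $\varepsilon'$ small. ∎

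**Remark 1.** The linear law does not depend on long lists. By symmetry and (8), $\Sigma\le(1+o(1))\sum_j\|b_j\|^2\,\mathbb E\max_l|O_{jl}|$. Part 1 therefore also holds if the attacker outputs only $K$ candidates per client, namely $Z'$, and leakage is measured by $\sqrt{\lambda_j}$.

## Appendix C: Proof of Theorem 3

The algorithm uses random contractions, as in tensor decomposition [17], and the Gaussian shift argument behind the dual Sudakov inequality [18].

**Reduction to tensors.** The gradient has the form $(f_y(Wz)z^\top,\tilde f_y(Wz))$. Let $A_{r,y}$ and $\tilde A_{r,y}$ be the normalized Hermite coefficient tensors of $f_y$ and $\tilde f_y$. As a function of $W$, the first component has order-$(r-1)$ coefficient $A_{r-1,y}\otimes z^{\otimes r}$. The second has order-$r$ coefficient $\tilde A_{r,y}\otimes z^{\otimes r}$. Put $b_{r,y}=(A_{r-1,y},\tilde A_{r,y})$, with $A_{-1,y}=0$. This gives the kernel expansion with $\alpha_{r,y}=\|b_{r,y}\|^2$.

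Let $v_r$ collect the corresponding coefficients of $h$. By Parseval, the left side of the theorem equals
$$\sum_r\|T_r-v_r\|^2,\qquad T_r=\sum_jb_{r,y_j}\otimes z_j^{\otimes r}.$$
We treat each $r\in[3k,R]$ separately and take the union of the lists. Drop the index $r$. After projecting the first factor onto the span of the $b_{r,y}$ and rescaling, we may assume $T=\sum_jb_j\otimes z_j^{\otimes r}$ with $b_j\in\mathbb R^L$ and $\|b_j\|\le1$. Fix a small $\delta>0$.

**Projection.** By the Schur product theorem, $(\langle z_j,z_l\rangle^q)_{j,l}$ has its eigenvalues in $[1-\gamma,1+\gamma]$ for every $q\ge k$. Therefore $\|T\|^2\ge(1-\gamma)\sum_j\|b_j\|^2$. Moreover, each of the $L$ slices of $T$ is symmetric, and its $D^k\times D^{r-k}$ and $D^{2k}\times D^{r-2k}$ flattenings have operator norm at most two.

These conditions on the slices define a convex set that does not depend on the data. Replace $v$ by its projection onto this set, which does not increase $\|T-v\|$. The projection is a semidefinite program, and computing it to accuracy $\delta$ changes the final bound by $O(\delta K)$.

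**Random contractions.** Fix a slice of $v$. For $x\in\mathbb R^{D^k}$, let $A(x)$ be the $D^k\times D^{r-2k}$ matrix obtained by contracting $k$ modes with $x$. Then $\|A(x)\|\le2\|x\|$ in Frobenius norm.

For a Gaussian series of $d_1\times d_2$ matrices, [19, Theorem 4.1.1] states that
$$\mathbb E\Big\|\sum_i\xi_iA_i\Big\|_{\rm op}\le\sqrt{2\nu\log(d_1+d_2)},\qquad\nu=\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|_{\rm op},\Big\|\sum_iA_i^\top A_i\Big\|_{\rm op}\Big\}.$$
For $A_i=A(e_i)$, the flattening bounds give $\nu\le4$. Hence, for $t=2\sqrt{8\log(2D^r)}/\delta$, the symmetric set $\{x:\|A(x)\|_{\rm op}\le\delta t\}$ has standard Gaussian measure at least $1/2$. Translating a symmetric set by a vector of length $t$ multiplies its Gaussian measure by at least $e^{-t^2/2}$. Thus a standard Gaussian $\xi$ satisfies
$$\|A(\xi/t)-A(z_j^{\otimes k})\|_{\rm op}\le\delta \tag{13}$$
with probability at least $e^{-t^2/2}/2=D^{-O(1)}$.

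Draw $\lceil2De^{t^2/2}\rceil$ samples per slice. The spectral hypothesis implies $K\le D^k$. Except with probability $LD^ke^{-D}$, every example therefore has a sample satisfying (13) in every slice.

**The list.** For each sample, let $\mathcal E$ be the span of the top $q=\lceil4/\delta^2\rceil$ left singular vectors of $A(\xi/t)$. Under (13), singular value number $q+1$ of this matrix is at most $2\delta$. So $A(z_j^{\otimes k})w$ is within $3\delta$ of $\mathcal E$ for all $\|w\|\le1$.

View an orthonormal basis of $\mathcal E$ as $D\times D^{k-1}$ matrices and concatenate them. The result has squared Frobenius norm $q$. Let $\mathcal F\subset\mathbb R^D$ be the span of its top $\lceil q/\delta^2\rceil$ left singular vectors, or of all of them if there are fewer. For $e\in\mathcal E$ and $\|w'\|\le1$, the vector $ew'$ is within $\delta\|e\|$ of $\mathcal F$. Consequently, contracting the slice with $k$ copies of $z_j$ and any $r-k-1$ vectors of norm at most one gives a vector within $5\delta$ of $\mathcal F$.

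For every choice of one sample per slice, form the sum of the $L$ subspaces $\mathcal F$ and output a $\delta$-net of its unit sphere. There are polynomially many sums, each of bounded dimension.

**The bound.** Let $p_j$ be the projection of $z_j$ onto a sum whose samples all satisfy (13) for $j$. Then $\lambda_j\ge\|p_j\|^2-2\delta$. Replace $z_j$ by $p_j$ in $r-k$ modes, one at a time. Each replacement costs at most $5\sqrt L\,\delta$, so
$$\langle v,b_j\otimes z_j^{\otimes r}\rangle\le\|b_j\|\,\|p_j\|^{r-k}\,\|v(z_j^{\otimes k})\|+O(\delta),$$
where $v(z_j^{\otimes k})$ denotes contraction in $k$ modes. The spectral hypothesis gives $\sum_j\|v(z_j^{\otimes k})\|^2\le(1+\gamma)\|v\|^2$. By Cauchy–Schwarz and $2ab-b^2\le a^2$,
$$2\langle v,T\rangle-\|v\|^2\le(1+\gamma)\sum_j\|b_j\|^2\lambda_j^{r-k}+O(\delta K).$$
Subtracting this from $\|T\|^2$ gives
$$\|T-v\|^2\ge\sum_j\|b_j\|^2(1-\lambda_j^{r-k}-2\gamma)-O(\delta K).$$
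Sum over $r$ and take $\delta$ small. ∎

## Appendix D: Proof of Theorem 4

**Upper bound.** Let $\phi=(\phi_1,\dots,\phi_r)$ and $n=n_1+\dots+n_r$, so that $\|\phi(z)\|^2=n\sim D^r/r!$. Write $L\eta_y=1+\langle\theta_y,\phi\rangle$. Then $\theta_y$ is the mean of $\phi$ in class $y$, and $\sum_y\theta_y=0$.

Estimate $\theta_y$ by $L/(cM)$ times the sum of $\phi(z_j)$ over the published examples of class $y$. These estimates are independent and unbiased, each with total variance at most $Ln/(cM)$. Subtracting their average over $y$ multiplies the summed variance by $1-1/L$. The excess risk is therefore at most $(1-1/L)n/(cM)$.

An unpublished example is independent of the transcript and has density at most $L$. By (1), its expected leakage is $O(\log D/D)$, so the average budget is met.

**A parametric subfamily.** For the lower bound we use the van Trees method, as in [20], and bound the Fisher information by Proposition 1. Choose $b_y\in\mathbb R^{L-1}$ with $\sum_yb_y=0$, $\sum_yb_yb_y^\top=I$ and $\|b_y\|^2=1-1/L$. For $\theta\in\mathbb R^q$ with $q=(L-1)n_r$, put
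$$L\eta_y(z)=1+\langle\theta,b_y\otimes\phi_r(z)\rangle,\qquad\|\theta\|_*=\sup_{y,z}|\langle\theta,b_y\otimes\phi_r(z)\rangle|.$$
Fix $\delta\le1/2$ and restrict to $\|\theta\|_*\le\delta$, so that $\eta\in\mathcal P_r$. Projecting $\hat\eta$ onto this convex family gives a bounded estimate $\hat\theta$. The excess risk is at least $\mathbb E\|\hat\theta-\theta\|^2/L^2$.

**The prior.** Since $|Q_r'|\le r^2$, we have $\|\phi_r(z)-\phi_r(z')\|\le r\sqrt{n_r}\|z-z'\|$. The Sudakov–Fernique inequality then gives $\mathbb E\|\xi\|_*\le2Lr\sqrt{n_rD}$ for a standard Gaussian $\xi$. Let $\varphi$ be the $\mathcal N(0,w^2I)$ density with $w=\delta/(8Lr\sqrt{n_rD})$. It gives mass at least $1/2$ to $\{\|\theta\|_*\le\delta/2\}$.

Let $\chi(\theta)=\min\{1,(2-2\|\theta\|_*/\delta)_+\}$, which is $2\sqrt{n_r}/\delta$-Lipschitz. The prior $\pi\propto\varphi\chi^2$ is Lipschitz and supported on the subfamily. Since $M\gg D^{r+1}$,
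$$J_\pi:=\int\frac{\|\nabla\pi\|^2}\pi\le2\int\varphi\,\Big\|2\nabla\chi-\frac{\chi\theta}{w^2}\Big\|^2=O(n_r^2D/\delta^2)=o(n_rM).$$

**The information in the transcript.** The score of the data is $S=\sum_iS_i$, where client $i$ contributes
$$S_i=\sqrt{n_r}\sum_j\frac{b_{y_j}\otimes\psi_r(z_j)}{L\eta_{y_j}(z_j)}.$$
Given $\theta$, the $S_i$ are independent and centered. They remain independent given $\mathsf Y$, so their conditional means are uncorrelated. Hence
$$\mathcal I(\theta):=\mathbb E_\theta\|\mathbb E_\theta[S\mid\mathsf Y]\|^2=\sum_i\mathbb E_\theta\|\mathbb E_\theta[S_i\mid\mathsf Y]\|^2 .$$
Apply Proposition 1 with $\ell=r-1$, $R=2r$, $\Gamma=1/(1-\delta)$ and $\varepsilon=\delta$, along a sequence of parameters that nearly maximize $\mathcal I$. The budget gives
$$\sup_{\|\theta\|_*\le\delta}\mathcal I(\theta)\le n_rM\Big(\frac{(1-1/L)\,c'}{(1-\delta)^2}+\delta+o(1)\Big),$$
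where $c'=c$ under the average budget and $c'=c^{r-1}$ under the uniform budget.

The law of $\mathsf Y$ given the data does not depend on $\theta$. Integration by parts in $\theta$ therefore gives $q=\mathbb E\langle\hat\theta-\theta,\nabla\log\pi+S\rangle$. We may replace $S$ by $\mathbb E_\theta[S\mid\mathsf Y]$, which is centered given $\theta$. Cauchy–Schwarz yields
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{q^2}{J_\pi+\sup_\theta\mathcal I(\theta)}.$$
Divide by $L^2$, let $D\to\infty$, and then let $\delta\to0$. The worst-case excess risk is at least $(1-o(1))(1-1/L)\,n_r/(c'M)$. ∎
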